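# Differentiable Particle Filtering without Mixing: Sharp Bias Exponents for All Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Differentiable Particle Filter (DPF) replaces resampling by an entropy-regularized Optimal Transport (OT) step, which biases its likelihood estimate. Existing long-horizon bounds on this bias require strong mixing or a compact state space, together with hypotheses on transport maps that are hard to check. We replace these hypotheses by drift and tail conditions on the model. For smooth dynamics on $\mathbb R^d$, bounded data, $N$ particles and regularization $\epsilon$, the log-likelihood bias per observation is $O((\epsilon+N^{-2/(d+1)})^\gamma)$ for every $\gamma<1$, uniformly in the horizon. For $d\ge2$, neither exponent can be improved over this class of models. A polynomial rate persists for unbounded data. The likelihoods need not be continuous or bounded away from zero, and no relation between $\epsilon$ and $N$ is imposed.

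## 1 Introduction

This section recalls state-space models and the DPF, reviews what is known about its likelihood estimate, and summarizes our results.

### 1.1 State-Space Models

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex with non-empty interior. A latent Markov chain on $\mathcal X$ has initial density $\mu$ and transition density $f(x'|x)$, and is observed through a density $g(y|x)$. The parameters and the observations $y_{1:T}$ are fixed, and the observations need not come from the model. We are interested in $\ell=\log p(y_{1:T})$.

Write $f_1(x'|x)=\mu(x')$, $f_t=f$ for $t\ge2$, and $g_t=g(y_t|\cdot)$. Each $g_t$ is assumed positive and bounded. Multiplying it by a constant shifts $\ell$ and its estimate equally, so we take $0<g_t\le1$.

### 1.2 Particle Filtering

Let $q_t(x'|x)$ be proposal densities, positive exactly where $f_t$ is, and let
$$\omega_t(x,x')=\frac{g_t(x')f_t(x'|x)}{q_t(x'|x)}.$$
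The bootstrap filter has $q_t=f_t$. Starting from $\tilde X_0^i=x_0$ for a fixed $x_0\in\mathcal X$, the DPF of Corenflos, Thornton and Doucet [5] performs the following steps for $t=1,\dots,T$.

1. Sample $X_t^i\sim q_t(\cdot|\tilde X_{t-1}^i)$ independently for $i=1,\dots,N$.
2. Compute $\omega_t^i=\omega_t(\tilde X_{t-1}^i,X_t^i)$ and the normalized weights $w_t^i\propto\omega_t^i$.
3. Obtain equally weighted particles $\tilde X_t^i$ by the transform of Section 2.1.

The log-likelihood estimate and its expectation, which [5] calls the Evidence Lower Bound (ELBO), are
$$\hat\ell_\epsilon=\sum_{t=1}^T\log\Big(\frac1N\sum_{i=1}^N\omega_t^i\Big),\qquad \ell_\epsilon^{\rm ELBO}=\mathbb E[\hat\ell_\epsilon].$$
We write $\nu(\psi)=\int\psi\,d\nu$ and
$$\xi_t=\frac1N\sum_i\delta_{X_t^i},\qquad \eta_t=\sum_iw_t^i\delta_{X_t^i},\qquad\tilde\eta_t=\frac1N\sum_i\delta_{\tilde X_t^i}.$$
Throughout, $\epsilon\in(0,1]$ and
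$$r=\max\{\epsilon,\;N^{-2/(d+1)}\}.$$

### 1.3 Earlier Bounds and Contributions

Resampling by OT is due to Reich [11]. For the DPF, [5, Proposition 3.3] bounds $T^{-1}|\ell_\epsilon^{\rm ELBO}-\ell|$ along a subsequence of particle numbers, with no rate for the transport errors. It assumes the strong mixing condition
$$\delta\nu(x')\le f(x'|x)\le\delta^{-1}\nu(x'),\qquad\delta\le g(y|x)\le\delta^{-1},\tag{1}$$
and it also assumes that the particle measures and transport plans converge.

The later version [6] is quantitative. It requires a compact state space, Wasserstein-contractive dynamics, weights bounded above and below, and Lipschitz OT maps. When the particle measures are within Wasserstein distance $N^{-1/d}$ of their targets, its one-step bound is of order $N^{-1/(2d)}+(\epsilon\log N)^{1/4}$. Neither result covers the linear Gaussian model used in the experiments of these papers. The analysis in [15] concerns a fixed horizon and a different filter, which samples from a learned entropic kernel.

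For standard resampling on non-compact spaces, time-averaged consistency is proved in [12], variance bounds in [8, 13], and time-uniform estimates for Feynman–Kac models with a ground state in [16]. These results concern unbiased resampling and do not apply to the DPF.

We make three contributions.

- We bound the variance lost in one resampling step, for arbitrary weights and without reference to an OT map (Proposition 2.1).
- We bound the log-likelihood bias for every $N$, $\epsilon$ and $T$ on unbounded state spaces, without strong mixing (Proposition 3.1, our main result).
- We prove that the exponents of $N$ and $\epsilon$ are optimal, and that our tail condition cannot be omitted (Propositions 3.2 and 3.3).

Several ideas are borrowed. Decomposing the error along backward functions is classical [7], and controlling these functions by a multiplicative drift condition follows [13]. Entropic potentials are treated as log-Laplace transforms in [4]. Proposition 2.1 makes quantitative the theorem of Zajíček [14] that the kinks of a convex function lie on graphs of differences of convex functions. Other quantitative bounds on such kinks appear in [2, 9].

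All propositions are proved in the Appendices.

## 2 Resampling via Regularized Optimal Transport

### 2.1 The Differentiable Ensemble Transform

Given particles $X^i$ and positive weights $w^i$ summing to one, let $(p_{ij})$ minimize
$$\sum_{i,j}p_{ij}\Big(\|X^i-X^j\|^2+\epsilon\log\frac{Np_{ij}}{w^j}\Big)$$
among non-negative matrices with row sums $1/N$ and column sums $w^j$. The minimizer is unique and has the form [10, Chapter 4]
$$p_{ij}=\exp\{(\langle X^i,X^j\rangle-\mathsf a_i-\mathsf b_j)/\tau\},\qquad\tau=\epsilon/2.\tag{2}$$
The Differentiable Ensemble Transform (DET) returns $\tilde X^i=N\sum_jp_{ij}X^j$. By Jensen's inequality,
$$\tilde\eta_t(\psi)\le\eta_t(\psi)\quad\text{for every convex }\psi.\tag{3}$$

### 2.2 The Variance Lost by the Transform

The DET preserves the mean and reduces the total variance by
$$V=\sum_{i,j}p_{ij}\|X^j-\tilde X^i\|^2=\frac12\sum_{i,j,l}Np_{ij}p_{il}\|X^j-X^l\|^2.\tag{4}$$
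Let $V(R)$ be the last expression restricted to triples with $\|X^i\|,\|X^j\|,\|X^l\|\le R$.

**Proposition 2.1.** Let $X^1,\dots,X^N$ be independent with densities bounded by $A$. The weights may depend on the particles in any measurable way. Then there is $C=C(d,A)$ such that, for all $R\ge1$,
$$\mathbb E[V(R)]\le CR^{d+2}\,r\log(e/r).$$

The exponent has a geometric origin. Particles whose mass is spread widely lie near a small number of hypersurfaces, each described by two convex functions of only $d-1$ variables.

## 3 Bias of the Log-Likelihood Estimate

### 3.1 Assumptions

Fix $A\ge1$, $\rho\in(0,1)$, $k\in\{1,2\}$ and $0\le b<(1-\rho)^2/4$. Let $W:\mathcal X\to[0,\infty)$ be a measurable convex function with $W(x_0)=0$ and $\|x\|\le A(1+W(x))$.

**Assumption 3.1.** *Dynamics.* For all $t$ and $x,z,x'\in\mathcal X$:

**A.** $\int f_t(x'|x)e^{W(x')}dx'\le Ae^{\rho W(x)}$.

**B.** $f_t(x'|x)\le e^{A(1+W(z)+W(x'))}f_t(x'|z)$.

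**C.** The map $x\mapsto f_t(x'|x)$ is $C^k$, and $\|\nabla_x^kf_t(x'|x)\|\le A(1+W(x)+W(x'))^Af_t(x'|x)$.

**Assumption 3.2.** *Proposals and weights.* There are numbers $\kappa_t,L_t\ge1$, which may depend on the data, such that the following hold for all $t$ and $x$.

**A.** $q_t\le A$, $\omega_t\le e^{\kappa_t}$ and $\int q_t(x'|x)e^{W(x')}dx'\le Ae^{\kappa_t+\rho W(x)}$.

**B.** $\int f_t(x'|x_0)g_t(x')dx'\ge e^{-\kappa_t}$ and $\int q_t(x'|x)|\log\omega_t(x,x')|dx'\le L_te^{A\sqrt{W(x)}}$.

**C.** Let $\bar\omega_t(u)=\sup\{\omega_t(z,x'):q_t(x'|z)>0,\ W(x')>\rho u+\kappa_t\}$. Whenever this set is non-empty and $W(x)\le u$,
$$\int q_t(x'|x)\min\Big\{1,\frac{\omega_t(x,x')}{\bar\omega_t(u)}\Big\}dx'\ge e^{-\kappa_t-bu}.$$

For the bootstrap filter, Assumption 3.2-A only adds that $f_t$ is bounded. In part B, $\kappa_t$ and $L_t$ measure how surprising $y_t$ is. Part C asks that a typical particle have some chance of receiving a weight comparable to the best weight available far out in the tails.

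### 3.2 Main Result

**Proposition 3.1.** Let Assumptions 3.1 and 3.2 hold and let $0<\gamma<k/2$. There are $C<\infty$ and $\varrho\in[1/2,1)$, depending only on $(d,A,\rho,b,k,\gamma)$, with the following property. Put
$$K_t=\sum_{j=1}^T\varrho^{|t-j|}\kappa_j,\qquad\mathcal B=C\sum_{t=1}^TL_te^{C\sqrt{K_t}}\min\{1,e^{CK_t}r^\gamma\}.$$
Then, for all $N,T\ge1$ and $\epsilon\in(0,1]$,
$$|\ell_\epsilon^{\rm ELBO}-\ell|\le\mathcal B,\qquad\mathbb E|\hat\ell_\epsilon-\ell|\le\mathcal B+\sqrt{2\mathcal B}.\tag{5}$$
In particular, the following hold with constants independent of $N$, $\epsilon$ and $T$.

(i) *Bounded data.* If $\kappa_t\le\kappa$ for all $t$ and $T^{-1}\sum_tL_t\le L$, then
$$\frac1T|\ell_\epsilon^{\rm ELBO}-\ell|\le C_\kappa L\,\big(\epsilon+N^{-2/(d+1)}\big)^\gamma.$$

(ii) *Unbounded data.* If $T^{-1}\sum_t(e^{\alpha\kappa_t}+L_t^2)\le M$ for some $\alpha>0$, then
$$\frac1T|\ell_\epsilon^{\rm ELBO}-\ell|\le C_\alpha M\,r^{\gamma\vartheta},\qquad\vartheta=\min\Big\{1,\frac{\alpha(1-\varrho)}{8C}\Big\}.$$

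The bounds hold uniformly over any set of model and proposal parameters on which the assumptions hold uniformly. On such a set, a maximizer of $\ell_\epsilon^{\rm ELBO}$ maximizes $\ell$ to within $2\mathcal B$.

### 3.3 Discussion and Sharpness

For $k=2$, the exponent $\gamma$ can be arbitrarily close to one. The next result gives a matching lower bound for every choice of $\epsilon$.

**Proposition 3.2.** Let $d\ge2$. There are $c,r_0>0$ and fixed $(\mathcal X,W,A,\rho)$ with the following property. For every $(N,\epsilon)$ with $r\le r_0$, some bootstrap model with $T=2$ satisfies Assumptions 3.1 and 3.2 with $k=2$, $b=0$, $\kappa_t\le1/c$ and $L_t\le\log(1/r)/c$, and has
$$\ell-\ell_\epsilon^{\rm ELBO}\ge\frac{c\,r}{\log^2(1/r)}.$$

Thus Proposition 3.1(i) becomes false if the exponent of either $\epsilon$ or $1/N$ inside the bracket is increased. This is a worst-case statement, and a particular model may have a smaller bias.

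Some control of the tails of the weights is also needed.

**Proposition 3.3.** There are bootstrap models with $d=1$ and $T=N$ that satisfy, with constants independent of $N$, all hypotheses of Proposition 3.1(ii) other than Assumption 3.2-C, and for which $T^{-1}(\ell-\ell_\epsilon^{\rm ELBO})\to\infty$ as $N\to\infty$, uniformly in $\epsilon$.

## 4 Examples

We use the bootstrap proposal throughout this section.

### 4.1 Gaussian dynamics

Let $\mathcal X=\mathbb R^d$, let $\mu$ be a non-degenerate Gaussian, and let $f(\cdot|x)=\mathcal N(\Psi(x),\Sigma)$ with $\Sigma$ positive definite. Suppose that $\Psi$ is $C^2$ with polynomially bounded derivatives, and that
$$\|\Psi(x)\|_*\le\rho_0\|x\|_*+C$$
for some norm and some $\rho_0<1$. Every stable linear map qualifies.

For $\rho\in(\rho_0^2,1)$ we have $\|\Psi(x)+z\|_*^2\le\rho\|x\|_*^2+C(1+\|z\|^2)$. Hence Assumption 3.1-A holds with $W=\lambda\|\cdot\|_*^2$ and $\lambda$ small. Parts B and C, with $k=2$, follow from the formula for the Gaussian density. It remains to check Assumptions 3.2-B and 3.2-C.

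**Likelihoods with moderate tails.** Suppose that $|\log g_t(x)|\le c_t+b_0\|x\|^2$. Then
$$\int f_t(x'|x)|\log g_t(x')|dx'\le c_t+Cb_0(1+W(x)).$$
Since $\bar\omega_t\le1$, Jensen's inequality gives Assumption 3.2 with $\kappa_t=L_t=c_t+C$, provided $b_0$ is small enough. This covers all observation models whose log-likelihood is uniformly Lipschitz in $x$. Examples are logistic observations, linear observations with Laplace or Student noise, and stochastic volatility with Student errors.

**Gaussian observations.** Let $Y_t\sim\mathcal N(X_t,\Gamma)$, and suppose that the norm above is $\|x\|_*=\|\Gamma^{-1/2}x\|$. Take $\kappa_t=L_t=C'(1+\|y_t\|^2)$ with $C'$ large. Part B follows from Jensen's inequality.

For part C, let $W(x)\le u$. With probability at least $1/2$, the new state satisfies $\|x'\|_*\le v:=\rho_0\sqrt{u/\lambda}+C$. If $C'$ is large, any $x''$ with $W(x'')>\rho u+\kappa_t$ satisfies $\|x''\|_*\ge v+2\|y_t\|_*$, so $g_t(x'')\le g_t(x')$. Hence part C holds with $b=0$.

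This includes the linear Gaussian model [5, Equation (19)] for all $|\theta_1|,|\theta_2|<1$. If the data come from a stable linear Gaussian model, the ergodic theorem shows that, for small $\alpha$, Proposition 3.1(ii) almost surely applies with one value of $M$ for all $T$.

### 4.2 Strongly mixing models

Suppose that (1) and Assumption 3.1-C hold, and that $\mu$ and $\nu$ are bounded and have an exponential moment. Take $W=\lambda\|x-x_0\|$ with $\lambda$ small. All the assumptions then hold with $b=0$ and constant $\kappa_t,L_t$. For these models, Proposition 3.1(i) removes the subsequence and Assumptions 9.2–9.5 from the result of [5], and supplies a rate.

## 5 Conclusion

Neither strong mixing nor regularity of OT maps is needed to control the DPF over long horizons. For smooth dynamics and bounded data, the worst-case bias per observation in dimension $d\ge2$ is $\epsilon+N^{-2/(d+1)}$, up to an arbitrarily small loss in the exponents.

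We do not claim that the exponents are optimal when $k=1$ or when the data are unbounded. The analysis also assumes that the regularized transport problem is solved exactly. It excludes transitions without a density, such as those of variational recurrent networks.

## Appendix A: Proof of Proposition 2.1

Here $C$ depends only on $d$ and $A$. We use Bronshtein's theorem [1, Theorem 6]: for $n\ge1$ and $\delta\in(0,1]$, the convex 1-Lipschitz functions from $[-1,1]^n$ to $[-1,1]$ can be covered by $\exp(C_n\delta^{-n/2})$ balls of radius $\delta$ in the supremum norm.

### A.1 Reduction to a convex function

Let $J=\{j:\|X^j\|\le R\}$, which we may assume non-empty. With the notation of (2), define
$$\varphi(x)=\tau\log\sum_{j\in J}e^{(\langle x,X^j\rangle-\mathsf b_j)/\tau},\qquad x\in\mathbb R^d.$$
This function is convex and $R$-Lipschitz. Shifting the potentials, we may assume $\varphi(0)=0$.

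Let $Y_x$ take the value $X^j$, $j\in J$, with probability proportional to the $j$th summand. The row $(Np_{ij})_{j\in J}$ is the law of $Y_{X^i}$ multiplied by a number at most one. Hence
$$V(R)\le\frac1N\sum_{i:\|X^i\|\le R}\operatorname{tr}\operatorname{Cov}(Y_{X^i}).$$
It suffices to treat one coordinate, say the last. Write $x=(v,z)\in\mathbb R^{d-1}\times\mathbb R$. Let $Y$ be the last coordinate of $Y_x$, with mean $m$ and variance $\sigma^2(x)\le R^2$.

For $|c|\le R$ and $v\in[-R,R]^{d-1}$, put
$$F_c(v)=\min_{|z|\le R}\{\varphi(v,z)-cz\}.$$
Each $F_c$ is convex, $R$-Lipschitz and bounded in absolute value by $(\sqrt d+1)R^2$.

**Lemma A.1.** If $x=(v,z)\in[-R,R]^d$ and $\sigma(x)\ge4\lambda>0$, then there are $c,c+\lambda\in\lambda\mathbb Z\cap[-R,R]$ such that
$$|\lambda z-F_c(v)+F_{c+\lambda}(v)|\le\tau.$$

*Proof.* Let $I(c)=\sup_{u\in\mathbb R}\{uc-\log\mathbb Ee^{uY}\}$. This function is convex, lower semicontinuous, zero at $m$ and infinite outside $[-R,R]$. So $\{I\le1\}$ is a closed subinterval of $[-R,R]$ containing $m$. Let $l$ be its length.

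For $l'>l$ we have $I(m\pm l')>1$, so convexity gives $I(m\pm u)\ge u/l'$ for $u\ge l'$. By Chernoff's bound,
$$\sigma^2(x)\le l'^2+\int_{l'}^\infty4ue^{-u/l'}du=(1+8/e)l'^2\le4l'^2.$$
Hence $l\ge2\lambda$, and the interval contains two consecutive multiples $c,c+\lambda$ of $\lambda$.

Since $\tau\log\mathbb Ee^{uY/\tau}=\varphi(v,z+u)-\varphi(v,z)$, for $c'\in\{c,c+\lambda\}$ we have
$$0\le\varphi(v,z)-c'z-F_{c'}(v)\le\tau I(c')\le\tau.$$
Subtracting the two middle expressions proves the claim. □

### A.2 Counting particles near the hypersurfaces

By Bronshtein's theorem and rescaling, there is a deterministic finite set $\mathcal N$ of continuous functions that approximates every possible difference $F_c-F_{c'}$ uniformly within $r$, with
$$\log|\mathcal N|\le CR^dr^{-(d-1)/2}\log(e/r)\le CR^dNr\log(e/r).$$
The second inequality uses $r^{(d+1)/2}\ge1/N$. The logarithm accounts for $d=1$, where the functions are constants and $\mathcal N$ is a grid.

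For $F\in\mathcal N$, let $M_{F,\lambda}$ be the number of particles in
$$\{(v,z)\in[-R,R]^d:|\lambda z-F(v)|\le2r\}.$$
This is a sum of independent Bernoulli variables with mean at most $m_\lambda=4AN(2R)^{d-1}r/\lambda$. Thus $\mathbb Ee^{M_{F,\lambda}}\le e^{2m_\lambda}$, and Jensen's inequality gives
$$\frac1N\mathbb E\max_{F\in\mathcal N}M_{F,\lambda}\le\frac{\log|\mathcal N|+2m_\lambda}{N}\le CR^dr\{\log(e/r)+1/\lambda\}.$$
By Lemma A.1 and $\tau\le r$, for $\lambda\le R$ at most $(3R/\lambda)\max_FM_{F,\lambda}$ particles in $[-R,R]^d$ have $\sigma(X^i)\ge4\lambda$.

Let $\lambda$ range over those of $R,R/2,R/4,\dots$ that are at least $\sqrt r$. Then
$$\sigma^2\le64r+64\sum_\lambda\lambda^2\mathbf 1\{\sigma\ge4\lambda\}.$$
There are at most $1+\log_2(R/\sqrt r)$ such values, and they sum to at most $2R$. Therefore
$$\mathbb E[V(R)]\le Cr+CR^{d+1}r\sum_\lambda\{\lambda\log(e/r)+1\}\le CR^{d+2}r\log(e/r).\qquad\square$$

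## Appendix B: Proof of Proposition 3.1

We first bound the backward functions and the moments of the particle cloud. We then split the error into sampling and resampling terms and bound each.

### B.1 Notation

Fix $\gamma'=(1+2\gamma/k)/2\in(2\gamma/k,1)$ and set
$$s=\frac{1-\rho}2,\qquad\beta=\min\Big\{\rho,\frac{s(1-\gamma')}{12}\Big\},\qquad c_\beta=\frac\beta\rho-\beta,$$
$$\varrho=\max\Big\{\frac12,\ \rho+\frac{2b}s,\ \frac A{A+c_\beta}\Big\}<1.$$
Constants $C$ depend only on $(d,A,\rho,b,k,\gamma)$. We use repeatedly that $K_t\ge\kappa_t\ge1$, that $K_{t+1}\le2K_t$, and that $1/N\le r\le r^\gamma$. Let $\mathcal F_t$ be the σ-field generated by the particles up to time $t$.

Define the backward functions by
$$h_T=1,\qquad h_{t-1}(x)=\int f_t(x'|x)g_t(x')h_t(x')dx'.$$
Then $0<h_t\le1$ and $\ell=\log h_0(x_0)$. Put $n_t=\sup_xh_t(x)e^{-\beta W(x)}$.

### B.2 Backward functions

**Lemma B.1.** For $1\le t\le T$ and $h\in\{h_{t-1},h_t\}$,
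$$e^{-CK_t-AW}\le h/n_t\le Ae^{\beta W}.\tag{6}$$
For $1\le t<T$,
$$\int\|\nabla_x^kf_{t+1}(x'|x)\|\,g_{t+1}(x')h_{t+1}(x')dx'\le n_te^{CK_t+3\beta W(x)}.\tag{7}$$

*Proof.* By Assumption 3.1-A and Jensen's inequality,
$$\int f_t(x'|x)e^{uW(x')}dx'\le Ae^{u\rho W(x)},\qquad0\le u\le1.\tag{8}$$
This and the definition of $n_t$ give the upper bounds in (6).

For the lower bounds, let
$$m_t=\inf_xh_t(x)e^{AW(x)},\qquad J_t(R)=\sup_x\int_{\{W\le R\}}f_t(x'|x)g_t(x')h_t(x')dx'.$$
Assumption 3.1-B gives
$$m_{t-1}\ge e^{-A(1+R)}J_t(R),\qquad R\ge0.\tag{9}$$
For $R=\kappa_t+\log(2A)$, the set $\{W>R\}$ has $f_t(\cdot|x_0)$-probability at most $e^{-\kappa_t}/2$. By Assumption 3.2-B, $J_t(R)\ge m_te^{-AR-\kappa_t}/2$, and so
$$m_{t-1}\ge e^{-C\kappa_t}m_t.\tag{10}$$

Since $m_T=n_T=1$ and $m_t\le h_t(x_0)\le n_t$, the numbers $D_t=\log(n_t/m_t)$ are finite and non-negative, with $D_T=0$. Split the integral defining $h_{t-1}$ at $W=R$, and apply (8) with $u=\beta/\rho$ on $\{W>R\}$. This gives
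$$n_{t-1}\le J_t(R)+Ae^{-c_\beta R}n_t.$$
Together with (9) and (10), we obtain
$$e^{D_{t-1}}\le e^{A(1+R)}+Ae^{-c_\beta R+C\kappa_t+D_t}.$$
Choosing $R=D_t/(A+c_\beta)$ yields $D_{t-1}\le\varrho D_t+C\kappa_t$, so $D_t\le CK_t$. By (10), both $m_t$ and $m_{t-1}$ are at least $e^{-CK_t}n_t$. This proves (6).

Finally, $(1+W(x)+W(x'))^A\le Ce^{\beta W(x)+\beta W(x')}$. By Assumption 3.1-C and (8), the left side of (7) is at most $Cn_{t+1}e^{3\beta W(x)}$. Since $n_{t+1}\le e^{CK_{t+1}}m_t\le e^{2CK_t}n_t$, (7) follows. □

### B.3 Moments of the particle cloud

Let $U_0=0$ and $U_t=s^{-1}\log\max\{\xi_t(e^{sW}),\eta_t(e^{sW})\}$. By (3) and Jensen's inequality, each $\nu\in\{\xi_t,\eta_t,\tilde\eta_t\}$ satisfies
$$\nu(e^{uW})\le e^{uU_t}\quad(0\le u\le s),\qquad\nu(W)\le U_t,\qquad\nu(e^{-AW})\ge e^{-AU_t}.\tag{11}$$
The same holds for $\tilde\eta_0=\delta_{x_0}$.

**Lemma B.2.** There are non-negative random variables $Z_t$, with $Z_0=0$, such that for $1\le t\le T$,
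$$U_t\le CK_t+Z_t,\qquad\mathbb E[e^{sZ_t}-1]\le C/N.$$

*Proof.* We first control $\xi_t$. Let
$$S_t=\frac1N\sum_i\exp\Big\{\tfrac12\big(W(X_t^i)-\rho W(\tilde X_{t-1}^i)-\kappa_t\big)\Big\},\qquad S_t'=\max\Big\{1,\frac{S_t}{2\sqrt A}\Big\}.$$
Hölder's inequality with exponents $1/\rho$ and $1/(1-\rho)$ gives
$$\xi_t(e^{sW})\le e^{s\kappa_t+s\rho U_{t-1}}S_t^{1-\rho}\le2\sqrt A\,e^{s\kappa_t+s\rho U_{t-1}}S_t'.\tag{12}$$
Given $\mathcal F_{t-1}$, Assumption 3.2-A shows that $S_t$ has mean at most $\sqrt A$ and variance at most $A/N$. Applying $(x-\sqrt A)_+\le x^2/(4\sqrt A)$ to the centered variable gives
$$\mathbb E[S_t'|\mathcal F_{t-1}]\le1+\frac1{8N}.$$
We also have $\mathbb E[S_t'^2|\mathcal F_{t-1}]\le2$.

We next control the weights of distant particles. Put $u=U_{t-1}+s^{-1}\log2$. By (11), at least half of the $\tilde X_{t-1}^i$ satisfy $W\le u$. Let
$$\chi=\frac1N\sum_i\min\{1,\omega_t^i/\bar\omega_t(u)\},\qquad\delta=\tfrac12e^{-\kappa_t-bu},$$
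with $\chi=1$ if the set defining $\bar\omega_t(u)$ is empty. Assumption 3.2-C gives $\mathbb E[\chi|\mathcal F_{t-1}]\ge\delta$. By Chernoff's bound for independent $[0,1]$-valued variables, the event
$$E_t=\{\delta\ge N^{-1/2},\ \chi<\delta/2\}$$
has conditional probability at most $e^{-\sqrt N/8}$.

A particle with $W(X_t^i)>\rho u+\kappa_t$ has $\omega_t^i\le\bar\omega_t(u)$. Therefore
$$Nw_t^i\le\min\{N,1/\chi\}\le\delta^{-2}N^{\mathbf 1_{E_t}}.$$
Indeed, outside $E_t$, either $N<\delta^{-2}$ or $1/\chi\le2/\delta\le\delta^{-2}$. It follows that
$$\eta_t(e^{sW})\le e^{s(\rho u+\kappa_t)}+\delta^{-2}N^{\mathbf 1_{E_t}}\xi_t(e^{sW}).$$
Combining this with (12) and $\rho+2b/s\le\varrho$, we get
$$U_t\le\varrho U_{t-1}+C\kappa_t+\zeta_t,\qquad\zeta_t=s^{-1}\log\big(S_t'N^{\mathbf 1_{E_t}}\big)\ge0.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E[e^{s\zeta_t}|\mathcal F_{t-1}]\le1+\frac1{8N}+\sqrt2Ne^{-\sqrt N/16}\le1+\frac CN.$$
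Set $Z_t=\sum_{j\le t}\varrho^{t-j}\zeta_j$. Successive conditioning and Jensen's inequality give $\mathbb Ee^{sZ_t}\le(1+C/N)^{1/(1-\varrho)}$, which proves the lemma. □

### B.4 Sampling and resampling errors

Define
$$Q_t=\frac{N^{-1}\sum_i\omega_t^ih_t(X_t^i)}{\tilde\eta_{t-1}(h_{t-1})},\qquad\mathcal R_t=\log\frac{\tilde\eta_t(h_t)}{\eta_t(h_t)}.$$
Then $\mathbb E[Q_t|\mathcal F_{t-1}]=1$. The numerator of $Q_t$ equals $\eta_t(h_t)N^{-1}\sum_i\omega_t^i$, so telescoping gives
$$\hat\ell_\epsilon-\ell=\sum_{t=1}^T\log Q_t+\sum_{t=1}^{T-1}\mathcal R_t.\tag{13}$$

**Lemma B.3.** *Sampling error.* $0\le-\mathbb E\log Q_t\le CL_te^{C\sqrt{K_t}}\min\{1,e^{CK_t}/N\}$.

*Proof.* The lower bound is Jensen's inequality. For the upper bound, we first work conditionally on $\mathcal F_{t-1}$ and write $U=U_{t-1}$.

We have $Q_t=N^{-1}\sum_iH_i$, where the variables $H_i=\omega_t^ih_t(X_t^i)/\tilde\eta_{t-1}(h_{t-1})$ are independent and positive. Put
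$$v=\frac1{N^2}\sum_i\mathbb EH_i^2,\qquad\Lambda_i=(-\log H_i)_+,\qquad\Lambda=\frac1N\sum_i\mathbb E\Lambda_i.$$
By concavity, $-\log Q_t\le N^{-1}\sum_i\Lambda_i$, so $-\mathbb E\log Q_t\le\Lambda$.

For a second bound, let $Q^{(i)}=Q_t-H_i/N$. This variable is at most $Q_t$, is independent of $\Lambda_i$, and satisfies $\mathbb E(Q^{(i)}-1)^2\le v$. The function $x-1-\log x$ is at most $(x-1)^2$ for $x\ge1/2$ and at most $-\log x$ for $x<1/2$. Hence
$$-\mathbb E\log Q_t\le v+\frac1N\sum_i\mathbb E[\Lambda_i]\,\mathbb P(Q^{(i)}<1/2)\le v+4v\Lambda.$$
Together, the two bounds give $-\mathbb E\log Q_t\le4(1+\Lambda)\min\{1,v\}$.

By (6) and (11),
$$e^{-C(K_t+U)-AW(X_t^i)}\le H_i/\omega_t^i\le e^{C(K_t+U)+\beta W(X_t^i)}.$$
Assumptions 3.2-A and 3.2-B, Jensen's inequality and (11) now yield
$$v\le N^{-1}e^{C(K_t+U)},\qquad\Lambda\le C(K_t+U)+L_t\tilde\eta_{t-1}(e^{A\sqrt W}).$$
Moreover, $e^{A\sqrt W}\le Ce^{A\sqrt U}e^{s(W-U)_+}$, and the last factor has $\tilde\eta_{t-1}$-integral at most 2. Since $U\le CK_t+Z_{t-1}$, we conclude that
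$$-\mathbb E[\log Q_t|\mathcal F_{t-1}]\le CL_te^{C\sqrt{K_t}+C\sqrt{Z_{t-1}}}\min\{1,e^{C(K_t+Z_{t-1})}/N\}.$$
On $\{Z_{t-1}\le1\}$ this is the required bound. On the complement, $e^{C\sqrt{Z_{t-1}}}\le C'(e^{sZ_{t-1}}-1)$, which has expectation $O(1/N)$ by Lemma B.2. □

**Lemma B.4.** *Resampling error.* For $1\le t<T$, $\mathbb E|\mathcal R_t|\le CK_t\min\{1,e^{CK_t}r^\gamma\}$.

*Proof.* By (6) and (11), both $\eta_t(h_t)/n_t$ and $\tilde\eta_t(h_t)/n_t$ lie in $[e^{-CK_t-AU_t},Ae^{\beta U_t}]$. Hence
$$|\mathcal R_t|\le C(K_t+Z_t).\tag{14}$$
By Lemma B.2, the event $\{Z_t>1\}$ contributes at most $CK_t/N$ to the expectation. We now work on $G=\{Z_t\le1\}$, where $U_t\le CK_t$.

Let $\Delta_{ij}=\|X_t^j-\tilde X_t^i\|$ and $W_{ij}=\max\{W(X_t^j),W(\tilde X_t^i)\}$. By convexity, $W\le W_{ij}$ on the segment joining these two points. Expand $f_{t+1}(x'|\cdot)$ along this segment, with integral remainder of order $k$. When $k=2$, the linear terms cancel because $\sum_jp_{ij}(X_t^j-\tilde X_t^i)=0$. Using (7) and the lower bound above, we obtain
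$$|\mathcal R_t|\le e^{CK_t}\sum_{i,j}p_{ij}\Delta_{ij}^ke^{3\beta W_{ij}}\le e^{CK_t}\Big(\sum_{i,j}p_{ij}\Delta_{ij}^2e^{6\beta W_{ij}}\Big)^{k/2}.$$

Let $V$ be the quantity (4) at time $t$. Since $6\beta/(1-\gamma')\le s/2$, Hölder's inequality bounds the last sum by
$$V^{\gamma'}\Big(\sum_{i,j}p_{ij}\Delta_{ij}^2e^{sW_{ij}/2}\Big)^{1-\gamma'}.$$
Now $\Delta_{ij}^2\le Ce^{sW_{ij}/2}$ and $\sum_{i,j}p_{ij}e^{sW_{ij}}\le2e^{sU_t}$. Thus
$$|\mathcal R_t|\le e^{CK_t}V^{k\gamma'/2}\quad\text{on }G.\tag{15}$$

The numbers $Np_{ij}p_{il}$ form a probability distribution with marginals $\xi_t,\eta_t,\eta_t$. By the Cauchy–Schwarz inequality and (11), on $G$,
$$V-V(R)\le2\,\eta_t(\|x\|^4)^{1/2}\big\{(\xi_t+2\eta_t)(\|x\|>R)\big\}^{1/2}\le e^{CK_t-sR/(2A)}.$$
Take $R=(2A/s)\log(e/r)$. Given $\mathcal F_{t-1}$, the particles are independent with densities bounded by $A$, so Proposition 2.1 applies and
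$$\mathbb E[V\mathbf 1_G]\le e^{CK_t}r\log^{d+3}(e/r).$$
Since $\gamma<k\gamma'/2<1$, (15) and Jensen's inequality give $\mathbb E[|\mathcal R_t|\mathbf 1_G]\le e^{CK_t}r^\gamma$. By (14), this expectation is also at most $CK_t$. □

### B.5 Bound on the likelihood bias

The first inequality in (5) follows from (13), Lemmas B.3 and B.4, and $K_t\le e^{\sqrt{K_t}}$.

For the second, $Q=\prod_tQ_t$ has mean one. Pinsker's inequality gives $\mathbb E(Q-1)_+\le(-\mathbb E\log Q/2)^{1/2}$. Since $(\log Q)_+\le(Q-1)_+$,
$$\mathbb E|\log Q|\le-\mathbb E\log Q+(-2\,\mathbb E\log Q)^{1/2}.$$
The claim again follows from (13) and the two lemmas.

Put $\bar\varrho=2/(1-\varrho)$. Statement (i) follows from $K_t\le\bar\varrho\kappa$.

For (ii), the matrix $(\varrho^{|t-j|}/\bar\varrho)$ is symmetric and substochastic, so Jensen's inequality gives
$$\sum_te^{\alpha K_t/\bar\varrho}\le\sum_t(1+e^{\alpha\kappa_t})\le2MT.$$
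Using $\min\{1,x\}\le x^\vartheta$ and $C\vartheta\le\alpha/(4\bar\varrho)$, the $t$th term of $\mathcal B$ is at most $C_\alpha L_te^{\alpha K_t/(2\bar\varrho)}r^{\gamma\vartheta}$. The Cauchy–Schwarz inequality completes the proof. □

## Appendix C: Proof of Proposition 3.2

### C.1 Reduction to the lost variance

Let $\mathcal X=[0,2d+3]\times[0,1]^{d-1}$, $x_0=0$ and $W(x)=\|x\|$. Write $x=(v,z)$, where $z$ is the last coordinate. Set
$$f(x'|x)=\mathbf 1_{[0,1]^d}(x')\big\{1+\tfrac12z^2\operatorname{sign}(z'-\tfrac12)\big\},\qquad g_2(x')=\tfrac12+\tfrac12\mathbf 1\{z'>\tfrac12\}.$$
Below we choose $\mu\le1$ and $g_1$ with $\mu(g_1)\ge1/3$ and $|\log g_1|\le C\log(1/r)$. The assumptions then hold with the stated constants. In particular, Assumption 3.2-C is vacuous once $\kappa_t\ge\max W$.

Write $X^i=(v_i,z_i)$ for the particles at time 1, and $\tilde z_i$ for the last coordinate of $\tilde X^i$. Let $V^z=\sum_{i,j}p_{ij}(z_j-\tilde z_i)^2$. Since $h_1(x)=3/4+z^2/8$,
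$$\mathbb Ee^{\hat\ell_\epsilon}=\mathbb E[\xi_1(g_1)\tilde\eta_1(h_1)]=e^\ell-\tfrac18\mathbb E[\xi_1(g_1)V^z].$$
By Jensen's inequality and $\ell\le0$,
$$\ell-\ell_\epsilon^{\rm ELBO}\ge\tfrac18\mathbb E[\xi_1(g_1)V^z].\tag{16}$$
Taking $r_0$ small forces $N$ to be large. We distinguish two cases.

### C.2 The case $\epsilon\ge N^{-2/(d+1)}/\log^2N$

Here $\epsilon\ge cr/\log^2(1/r)$. Let $\mu$ be uniform on $[0,1]^d$ and let $g_1=1$. By symmetry, $\mathbb EV^z=\mathbb EV/d$.

By uniqueness, $P=(Np_{ij})$ is symmetric. Hence $P_{ij}=u_iu_je^{-\|X^i-X^j\|^2/\epsilon}$ for some $u_i>0$. This matrix is positive semidefinite and stochastic, so its eigenvalues lie in $[0,1]$. Let $\mathbf X$ be the $N\times d$ matrix of particles and $\mathsf c=\sum_{i,j}p_{ij}\|X^i-X^j\|^2$. Then
$$V=\frac1N\operatorname{tr}\mathbf X^{\mathsf T}(I-P^2)\mathbf X\ge\frac1N\operatorname{tr}\mathbf X^{\mathsf T}(I-P)\mathbf X=\frac{\mathsf c}2.$$

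Let $H=\sum_{i,j}p_{ij}\log(N^2p_{ij})$. We compare with a block plan, as in [3]. Divide the cube into $\lceil\epsilon^{-1/2}\rceil^d$ equal subcubes, and couple each particle uniformly to the particles in its own subcube. This plan has cost at most $d\epsilon$, and its relative entropy is at most the logarithm of the number of subcubes. By optimality,
$$\mathsf c/\epsilon+H\le2d+\tfrac d2\log(1/\epsilon).$$
On the other hand, for $M>1$, two applications of Jensen's inequality give
$$\mathbb E[M\mathsf c/\epsilon+H]\ge-\mathbb E\log\Big(\frac1{N^2}\sum_{i,j}e^{-M\|X^i-X^j\|^2/\epsilon}\Big)\ge-\log\Big\{\frac1N+\Big(\frac{\pi\epsilon}M\Big)^{d/2}\Big\}.$$
Subtracting,
$$(M-1)\,\mathbb E[\mathsf c]/\epsilon\ge-\log\{(N\epsilon^{d/2})^{-1}+(\pi/M)^{d/2}\}-2d.$$
Since $N\epsilon^{d/2}\ge N^{1/(d+1)}/\log^dN$, the right side exceeds 1 for a large constant $M$ and all large $N$. Thus $\mathbb EV\ge c\epsilon$, and (16) concludes this case.

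### C.3 The case $\epsilon<N^{-2/(d+1)}/\log^2N$

Here $r=N^{-2/(d+1)}$. We force the particles in a thin slab to supply the target mass of a whole cube. The slab is too thin for the plan to sort that mass by its last coordinate.

Let $\delta=c_0r$, where $c_0=c_0(d)\in(0,1)$ is chosen in Step 4. Define
$$B_1=[0,1]^{d-1}\times[0,\delta],\qquad B_2=[0,1]^d+(d+1)e_1,\qquad B_3=[0,1]^d+2(d+1)e_1.$$
Let $\mu$ equal 1 on $B_1$, $(1-\delta)/2$ on $B_2\cup B_3$, and 0 elsewhere. Let $g_1$ equal 1 on $B_3$ and $\delta/4$ elsewhere.

Write $I_m$ for the set of indices of the particles in $B_m$. As $d\ge2$, we have $\delta N\to\infty$. So, with probability tending to one,
$$|I_1|=(1+o(1))\delta N,\qquad|I_2|,|I_3|=(1/2+o(1))N.$$
We work on this event. There $\xi_1(g_1)\ge1/3$, the particles in $I_2$ have equal weights with total $(1+o(1))\delta/4$, and those in $I_1$ have total weight $O(\delta^2)$.

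**Step 1. The slab supplies almost all the mass of $B_2$.** The marginal constraints give $p(I_1\times I_3)\ge\delta/2$. For $i\notin I_1$, $j\in I_2$, $i'\in I_1$ and $j'\in I_3$,
$$\langle X^i-X^{i'},X^j-X^{j'}\rangle\le-d^2+d-1\le-1.$$
By (2), $p_{ij}p_{i'j'}\le e^{-1/\tau}p_{ij'}p_{i'j}$. Summing over these indices gives
$$p(I_1^c\times I_2)\le2e^{-1/\tau}/\delta=o(\delta).$$

**Step 2. The possible suppliers are determined by $v$.** Normalize the potentials so that $\min_{i\in I_1}\mathsf a_i=0$. For $i\in I_1$, let $\hat{\mathsf a}_i$ be $\min\{\mathsf a_i,2d+1\}$ rounded down to a multiple of $\delta$. Put
$$\psi(v)=\max_{i\in I_1}\{\langle v_i,v\rangle-\hat{\mathsf a}_i\},$$
and let $\iota(v)$ be the first maximizer. Call $i\in I_1$ *active at* $v$ if its term is at least $\psi(v)-3\delta$.

Let $j\in I_2$ and $\iota=\iota(v_j)$. For $i\in I_1$ we have $\langle v_i,v_j\rangle\in[0,2d]$ and $z_iz_j\in[0,\delta]$. Since $\psi(v_j)\ge0$, we have $\hat{\mathsf a}_\iota\le2d$, and therefore $\mathsf a_\iota\le\hat{\mathsf a}_\iota+\delta$. If $i\in I_1$ is not active at $v_j$, then
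$$\langle X^i,X^j\rangle-\mathsf a_i\le\psi(v_j)-2\delta\le\langle X^\iota,X^j\rangle-\mathsf a_\iota-\delta.$$
Hence $p_{ij}\le e^{-\delta/\tau}\le e^{-c_0\log^2N}$. All such pairs together carry mass $o(\delta)$.

**Step 3. Many targets are far from the barycenter assigned to them.** Let $l=\sqrt{24d\delta}$. Call $v$ *regular* if every index $i$ active at $v$ satisfies $\|v_i-v_{\iota(v)}\|_\infty<l$. If $v$ is not regular, then for $u=6\delta/l$ and some coordinate vector $e$,
$$\psi(v+ue)+\psi(v-ue)-2\psi(v)\ge ul-3\delta=3\delta.$$
The left side is always non-negative. Its integral along any line parallel to $e$ is at most $u^2$, because $\psi$ is convex with slopes in $[0,1]$ along that line. So the irregular points occupy a fraction at most $du^2/(3\delta)=1/2$ of the base of $B_2$.

For $i\in I_1$ let $\varsigma_i=\mathbf 1\{\tilde z_i\le1/2\}$. Call $j\in I_2$ *marked* if $v_j$ is regular and one of the following holds:

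- $\varsigma_{\iota(v_j)}=1$ and $z_j>3/4$;
- $\varsigma_{\iota(v_j)}=0$ and $z_j<1/4$.

Condition on the sets $I_m$ and on the particles in $B_1$. For each fixed candidate value of $(\hat{\mathsf a}_i,\varsigma_i)_{i\in I_1}$, the indices in $I_2$ are marked independently with probability at least $1/8$. There are at most $(C/\delta)^{|I_1|}=e^{o(N)}$ candidates.

By Hoeffding's inequality and a union bound, with probability tending to one, every candidate marks at least $|I_2|/9$ indices. This includes the value realized by the plan. The marked particles then have total weight at least $\delta/37$.

**Step 4. Most suppliers are isolated.** Call $i\in I_1$ *crowded* if $\|v_i-v_{i'}\|_\infty<l$ for some other $i'\in I_1$. The expected number of crowded indices is at most
$$N^2\delta^2(2l)^{d-1}=C_dc_0^{(d+1)/2}N\delta.$$
Choose $c_0$ so that, by Markov's inequality, this number is at most $N\delta/100$ with probability at least $1/2$. The crowded rows then carry mass at most $\delta/100$.

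For large $N$, all the events above hold together with probability at least $1/3$. Consider the pairs $(i,j)$ in which $j$ is marked, and $i\in I_1$ is active at $v_j$ and not crowded. Their mass is at least
$$\delta/37-\delta/100-o(\delta)\ge\delta/100.$$
For each such pair, regularity forces $i=\iota(v_j)$, so $|z_j-\tilde z_i|\ge1/4$. Hence $V^z\ge\delta/1600$, and (16) gives $\ell-\ell_\epsilon^{\rm ELBO}\ge cr$. □

## Appendix D: Proof of Proposition 3.3

Let $\mu=\mathcal N(0,1)$, $f(\cdot|x)=\mathcal N(0.9x,1)$, $x_0=0$ and $T=N$. Put $v=\sqrt{\log N}$ and $u_t=10v(1-0.9^t)$, so that $u_t=0.9u_{t-1}+v$. Let $g_t=1$ on the window $[u_t,u_t+1]$. Outside the window, let
$$g_t(x)=N^{-3}\quad(t\le20),\qquad g_t(x)=\max\{e^{-x^2},N^{-3}\}\quad(t>20).$$

Assumption 3.1 holds by Section 4.1. Assumptions 3.2-A and 3.2-B hold with $\kappa_t=L_t=3\log N$ for $t\le20$, and with constant values afterwards. So the moment condition of Proposition 3.1(ii) holds with $\alpha=1/3$. Jensen's inequality under the law of the latent chain gives $\ell\ge-60\log N-CT$.

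Suppose that all $\tilde X_{t-1}^i$ lie in $[u_{t-1}-1,u_{t-1}+2]$, which is true for $t=1$. Each new particle then falls in the window with probability $N^{-1/2+o(1)}$. By Chernoff's bound and the Gaussian tail bound, the following hold with conditional probability $1-O(N^{-2})$:

- the fraction of particles in the window lies in $[N^{-2/3},N^{-2/5}]$;
- all the noise variables are at most $5v$ in absolute value.

For $t>20$ we have $0.9u_{t-1}\ge7.9v$, so on this event all the particles exceed $2v$ when $N$ is large. Thus, whatever the value of $t$, every particle outside the window has $g_t=N^{-3}$. It follows that $\xi_t(g_t)\le N^{-1/3}$, and that the normalized weight outside the window is at most $N^{-2}$.

Each row $(Np_{ij})_j$ therefore puts mass at most $1/N$ outside the window. All the particles are $O(v)$, so every $\tilde X_t^i$ lies in $[u_t-1,u_t+2]$, and the induction continues.

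Consequently, $\hat\ell_\epsilon\le-\frac13T\log N$ with probability $1-O(1/N)$. Since $\hat\ell_\epsilon\le0$ always, for large $N$ and every $\epsilon$,
$$\frac1T(\ell-\ell_\epsilon^{\rm ELBO})\ge\frac14\log N-C.\qquad\square$$
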